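# How Much Staleness Does a Fluctuating Network Need? Sharp Throughput Laws for Delayed and Compressed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training across data centers hides latency with delayed aggregation and saves bandwidth with compression. The staleness and the compression ratio can be tuned with a deterministic model of one link. On $n$ fluctuating links, however, the pipeline is a closed fork–join network in which a backlog on any link can stall every worker. We determine how much staleness this network needs. For independent block-fading links with latency $b$ and messages of $m$ bits, the least staleness that sustains a rate $r$ satisfies

$$\tau^*m=rb+\frac{\log n+\log\log\log n}{\theta(r)}+O(1),$$

where $\theta(r)$ is the backlog exponent of one link. On an arbitrary communication graph, the leading term holds with $n$ replaced by the spectral radius. For arbitrary stationary ergodic bandwidth, we prove two-sided throughput bounds. For independent links, we also give a one-link formula for the idle fraction, accurate to a factor $e$ and one unit of staleness. Finally, on many block-fading links, no controller of a common compression ratio asymptotically beats the best constant ratio, even if it knows the future.

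## 1 Introduction

Workers that train one model over a wide-area network face long round trips and scarce, varying bandwidth. Compression shrinks each gradient of $V_g$ bits to a fraction $\delta$ of its size. Delayed aggregation lets computation run $\tau$ iterations ahead of communication [2, 3]. Both can slow convergence, so one wants the largest $\delta$ and the smallest $\tau$ that keep the processors busy.

Lu et al. [1] base their adaptive method DeCo-SGD on the following average iteration time:

$$T_{\rm avg}\approx\max\Big\{\frac{T_{\rm comp}+b+\delta V_g/\bar a}{\tau+1},\ \frac{\delta V_g}{\bar a},\ T_{\rm comp}\Big\}.\tag{1}$$

To derive it, they replace the $n$ links by the slowest one, and its bandwidth by a recent average $\bar a$. The formula therefore does not contain $n$, and staleness beyond one round trip appears useless.

When links fluctuate separately, the identity of the slowest link keeps changing. Staleness then has a second role, as a buffer against temporary backlogs. The required buffer is hard to compute because of feedback. A stall makes the other links waste capacity, and catching up afterwards overloads them and causes further stalls. The throughput is the growth rate of a random max-plus system. Earlier work on such systems gives orders of magnitude or one-sided bounds (Section 5).

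We remove both simplifications. Our contributions are:

- **Arbitrary bandwidth.** We bound the throughput from both sides using queues without feedback (Theorem 1). For independent links, one-link quantities determine the idle fraction for every $n$, within a factor $e$ and a unit shift in $\tau$ (Theorem 2).
- **The critical staleness.** Our main result finds the necessary and sufficient staleness on block-fading links up to a bounded number of iterations (Theorem 3). Feedback contributes exactly a $\log\log\log n$ term.
- **Every topology.** A spectral radius governs arbitrary graphs with arbitrary staleness and latency on each edge. The constants do not depend on the graph (Theorem 4).
- **The limit of adaptive compression.** We find the best average compression ratio at a given staleness, and show that a constant ratio attains it (Theorem 5).

## 2 Preliminaries

### 2.1 The Timing Model

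Write $h=T_{\rm comp}$ for the computation time, $m=\delta V_g$ for the message size, and $\rho=m/h$ for the peak rate at which a worker produces bits. The uplink of worker $i$ has bandwidth $a_i(t)\ge0$, and $A_i(s,t)=\int_s^t a_i$.

An edge $i\to j$ means that worker $j$ needs the messages of worker $i$, with staleness $\tau_{ij}$ and latency $b_{ij}$. The $k$-th computation and the $k$-th transmission end at the times given by

$$
\begin{aligned}
TS^j_{k+1}&=h+\max\Big\{TS^j_k,\ \max_{i\to j}\big(TM^i_{k-\tau_{ij}}+b_{ij}\big)\Big\},\\
TM^i_k&=\inf\big\{t:\ A_i(\max\{TM^i_{k-1},TS^i_k\},\,t)\ge m\big\}.
\end{aligned}
$$

Here $TS^j_0=TM^i_0=0$, and terms with $k\le\tau_{ij}$ are omitted.

The **parameter server** is the complete graph with loops and common values $\tau,b$. All its workers compute in step, so we drop the index $j$ in that case. With one link of constant bandwidth, this is the recursion of [1].

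### 2.2 Goodput and Critical Staleness

Let $N_j(t)$ be $\rho$ times the time that worker $j$ spends computing in $[0,t]$. The **goodput** $g$ is the long-run value of $N_j(t)/t$. Thus $T_{\rm avg}=m/g$, and the idle fraction is $1-g/\rho$. Lower bounds on $g$ refer to the limit inferior and upper bounds to the limit superior. They hold almost surely for every worker.

The **critical staleness** $\tau^*(r)$ is the least common staleness for which $g\ge r$. For example, $\tau^*(0.99\rho)$ is the staleness needed for 99% utilization.

For fixed $(\delta,\tau)$, the optimizer's iterates do not depend on the timing. Our results can therefore be combined with any bound on the number of iterations.

## 3 Theoretical Analysis of the Pipeline

Table 1 summarizes the results. All proofs are in the Appendix, and logarithms are natural.

**Table 1.** Staleness needed beyond the bandwidth–delay product.

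| Links | Topology | $\tau^*(r)\,m-rb$ |
|---|---|---|
| Constant bandwidth [1] | Server | $O(1)$ |
| Block fading | Server | $(\log n+\log\log\log n)/\theta+O(1)$ |
| Block fading | Spectral radius $\lambda$ | $(\log\lambda)/\theta+O(\log(2+\log\lambda))$ |
| Backlog tail $e^{-(c+o(1))y^\nu}$ | Server | $(1+o(1))(\log n/c)^{1/\nu}$ |
| Backlog tail $\Theta(y^{-\nu})$ | Server | $\Theta(n^{1/\nu})$ |

### 3.1 Assumptions

**Assumption 1** (Stationarity). The vector process $(a_i(t))_{i\le n}$, $t\in\mathbb R$, is stationary and ergodic, with $0<\mathbb Ea_i(0)<\infty$.

This allows unequal links, correlated links and long memory. The sharp results use a standard special case.

**Assumption 2** (Block fading). Time is divided into unit slots, with a common uniformly random offset. The bandwidth of each link is constant in each slot. These values are independent copies of a bounded, nonconstant random variable $a\ge0$.

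Under Assumption 2, for $\operatorname{ess\,inf}a<r<\mathbb Ea$, let $\theta=\theta(r)$ be the unique positive root of

$$\mathbb E\,e^{\theta(r-a)}=1.\tag{2}$$

Equivalently, $r$ is the effective capacity of the link at exponent $\theta$ [13]. The function $\theta(r)$ is smooth and strictly decreasing. We call $r$ **admissible** if, in addition, $r<\rho$.

### 3.2 Theoretical Tool: The Lag Process

Fix a target rate $r\le\rho$. Define the *lag* of a worker, the *deficit* of a link and the *slack* of an edge by

$$Z_j(t)=rt-N_j(t),\qquad S_i(s,t)=r(t-s)-A_i(s,t),\qquad x_{ij}=\tau_{ij}m-rb_{ij}.$$

The lag has slope $r$ while the worker is idle and slope $r-\rho$ while it computes.

**Lemma 1.** *For every edge $i\to j$ and all $0\le s\le t$,*

$$Z_j(t+b_{ij})\ge Z_i(s)+S_i(s,t)-x_{ij}-m.\tag{3}$$

*If $u>\max b_{ij}$ lies in the closure of the idle times of worker $j$, then for some edge $i\to j$ and some $s\in[0,u-b_{ij}]$,*

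$$Z_j(u)\le Z_i(s)+S_i(s,u-b_{ij})-x_{ij}+m.\tag{4}$$

So the lag behaves like the value of the best path that collects deficits on links and pays the slack at each move.

### 3.3 Throughput on Arbitrary Links

Let $Q_i(r)=\sup_{u\ge0}S_i(-u,0)$. This is the stationary backlog of link $i$ when it is fed at constant rate $r$ without feedback. Put $Q(r)=\max_iQ_i(r)$.

**Theorem 1** (Throughput from backlog). *For the parameter server under Assumption 1, every $0<r\le\rho$ satisfies*

$$r\,\mathbb P\big(Q(r)<x-m\big)\ \le\ g\ \le\ r+(\rho-r)\,\mathbb P\big(Q(r)\le x+m\big),\qquad x=\tau m-rb.$$

**Remark 1** (Special cases). For constant bandwidth, this recovers (1) up to a bounded shift in $\tau$.

Now take independent, identically distributed links, fix $b$ and $r<\rho$, and let $n\to\infty$. Suppose that $-\log\mathbb P(Q_1(r')>y)\sim c(r')y^\nu$ for all $r'$ near $r$, with $c$ continuous and positive. Then $Q(r')\sim(\log n/c(r'))^{1/\nu}$ in probability. Applying the lower bound at $r'>r$ and the upper bound at $r'<r$ gives

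$$\tau^*(r)\,m\sim(\log n/c(r))^{1/\nu}.$$

Exponents $\nu<1$ are characteristic of long-range dependence [21]. If instead the tails are $\Theta(y^{-\nu})$, then $Q(r')$ has order $n^{1/\nu}$ in probability, and the same argument gives $\tau^*(r)=\Theta(n^{1/\nu})$.

Theorem 1 is sharp when $Q(r)$ concentrates. The next result needs no concentration. For $W>0$, give the interval $I=[s,t+b)$, where $s\le t$, the following weight on link $i$:

$$r|I|-A_i(s,t)-W.\tag{5}$$

Let $\mathcal L_{i,T}(r,W)$ be $1/T$ times the expected largest total weight of disjoint intervals in $[0,T)$, using link $i$ only. By superadditivity it has a limit $\mathcal L_i(r,W)$ as $T\to\infty$. Set

$$\Phi(W)=\min_{0\le r\le\rho}\Big\{\rho-r+\sum_{i=1}^n\mathcal L_i(r,W)\Big\}.$$

**Theorem 2** (Reduction to single links). *For the parameter server under Assumption 1, with independent links and $\tau\ge2$,*

$$e^{-1}\,\Phi\big((\tau+1)m\big)\ \le\ \rho-g\ \le\ \Phi\big((\tau-1)m\big).$$

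**Remark 2** (Replacing the bottleneck assumption). The proof shows that $\mathcal L_i(r,\tau m)$ is, up to a unit shift in $\tau$, the goodput lost by a lone worker with peak rate $r$ on link $i$. To predict the loss of the whole system, one slows the workers to rate $r$, adds their separate losses to $\rho-r$, and optimizes $r$. Every link contributes to this sum.

### 3.4 The Critical Staleness

From here on, $c$, $C$ and the constants in $O(\cdot)$ depend only on $r,m,h$ and the law of $a$.

**Theorem 3** (Main theorem). *Consider the parameter server under Assumption 2, and let $r$ be admissible. As $n\to\infty$, uniformly in $0\le b\le\log^2n$,*

$$\tau^*(r)=\frac{rb}{m}+\frac{\log n+\log\log\log n}{m\,\theta(r)}+O(1).$$

**Remark 3** (The price of feedback). Without feedback, the largest backlog is $(\log n)/\theta+O(1)$ in probability. Hence there are values of $\tau$ at which overflow has vanishing probability at any given time, although the pipeline cannot sustain rate $r$.

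The intuition is as follows. A stall of size $y$ has probability proportional to $e^{-\theta y}$. Catching up afterwards makes a later stall $e^{\theta y}$ times more likely. All stall sizes therefore contribute equally to the next generation of stalls. One generation lasts about $\log n$ slots, so the sizes that occur range up to order $\log\log n$. Offsetting this factor takes $(\log\log\log n)/\theta$ extra slack.

For a general graph, let $\Lambda(\vartheta)$ be the spectral radius of the matrix

$$K_{ij}(\vartheta)=e^{-\vartheta x_{ij}}\,\mathbf 1\{i\to j\}.$$

**Theorem 4** (Every topology). *Let Assumption 2 hold and let $r$ be admissible. There is a constant $C$ such that, for every strongly connected graph with at least one edge, all $\tau_{ij},b_{ij}$, and all $\eta\in(0,\frac12]$:*

*(a) if $\Lambda((1-\eta)\theta)\le\eta/C$, then $g\ge r$;*

*(b) if $\Lambda((1+\eta)\theta)\ge C\eta^{-5}$, then $g<r$.*

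*In particular, for common $\tau,b$ and adjacency spectral radius $\lambda$,*

$$\tau^*(r)\,m=rb+\frac{\log\lambda}{\theta(r)}+O\big(\log(2+\log\lambda)\big).$$

**Remark 4** (Sparse graphs). A $D$-regular graph has $\lambda=D$, whatever its size or spectral gap. Expanders of bounded degree thus need only bounded slack. The hypercube needs slack $(1+o(1))(\log\log n)/\theta$.

## 4 Joint Choice of Compression Ratio and Staleness

DeCo-SGD adapts one compression ratio, shared by all workers, while aiming at $T_{\rm avg}=h$. We bound every method of this kind.

A **controller** for the parameter server chooses the start times of iterations and common ratios $\delta_k\in[0,1]$. It may know the entire future of all links. Its staleness is at most $\tau$, meaning that iteration $k+\tau+1$ starts only after the first $k$ messages of every worker have arrived. Its average ratio is $\bar\delta=\limsup_k k^{-1}\sum_{l\le k}\delta_l$.

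**Theorem 5** (Optimal compression ratio). *Let Assumption 2 hold, fix $h,b,V_g$, and let $n\to\infty$ with $\tau h/\log n\to\alpha\in(0,\infty)$. If $\mathbb P(a=0)<e^{-1/\alpha}$, define*

$$\delta^*=\min\Big\{1,\ \frac{h}{\alpha\vartheta V_g}\Big\},\qquad\text{where }\ \mathbb Ee^{-\vartheta a}=e^{-1/\alpha}.$$

*Otherwise let $\delta^*=0$. Then:*

*(a) every constant ratio $0<\delta<\delta^*$ has idle fraction tending to zero;*

*(b) every sequence of controllers whose idle fractions are almost surely at most $\epsilon_n\to0$ has $\bar\delta\le\delta^*+o(1)$.*

**Remark 5** (What to adapt). This $\delta^*$ replaces the threshold ratio of [1, Remark 4], and it depends on the whole distribution of the bandwidth. Adapting a common ratio may still help against shared congestion or slow drift. Against many independent fluctuations it gains nothing asymptotically. To exceed $\delta^*$ under this staleness rule, different workers must use different message sizes.

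## 5 Related Work

**Stragglers in distributed learning.** Bounded staleness was popularized by Ho et al. [2], and Zhu et al. [3] use it to hide latency. Dutta et al. [4] compute iteration times of synchronous and asynchronous SGD from order statistics. Neglia et al. [5] study how topology affects throughput. The deterministic formula (1) is from [1].

**Closed fork–join networks.** Baccelli and Konstantopoulos [6] bound cycle times by first moments, and Theorem 4(a) is a bound of that kind. Chaintreau, Baccelli and Diot [7] show that window-controlled multicast throughput decays like $1/\log n$. Zeng et al. [8, 9] study when throughput stays bounded away from zero as a network grows. To our knowledge, the critical window has not previously been determined to an additive constant, nor has a matching spectral converse been proved for all graphs.

**Open and block systems.** Logarithmic response times in open fork–join queues are classical [10]. For coded broadcast, a transition at block length of order $\log n$ is known, together with the limiting throughput [11, 12]. Those systems finish one block before starting the next, whereas a sliding window carries backlog forward. Lemma 1 uses the min-plus description of window flow control [14].

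**Techniques.** Lemma 2 is a covering argument of the kind used to prove ergodic theorems [19]. Theorem 2 combines Whittle's relaxation [17] with contention resolution [18]. The mechanism in Remark 3 is related to the $\log\log N$ correction in the directed polymer of Brunet and Derrida [15], studied rigorously in [16]. Here the effective population $N$ is itself polylogarithmic in $n$. The spacing argument in the proof of Theorem 3 is a form of Pickands' double-sum method [20].

## 6 Conclusion

On fluctuating links, staleness must cover both the bandwidth–delay product and the largest backlog. For block fading, we determined the requirement to a bounded number of iterations for a parameter server, and to leading order for every graph. The bounded term in Theorem 3 remains unidentified. Extending Theorems 3 and 4 beyond block fading is also open.

## Appendix: Detailed Proofs

### A.1 Technical Results

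**Proof of Lemma 1.** Let $D_i(t)$ be the number of bits sent on link $i$ by time $t$. The link has received $m\lfloor N_i(s)/m\rfloor$ bits by time $s$. Hence, for all $s\le t$,

$$D_i(t)\le N_i(s)+A_i(s,t).$$

If $s$ is the start of the link's current busy period, or $s=t$ when the link is empty, then also

$$D_i(t)\ge N_i(s)+A_i(s,t)-m.$$

If worker $j$ has started iteration $k+1$ by time $t+b_{ij}$, then $D_i(t)\ge(k-\tau_{ij})m$. Thus $N_j(t+b_{ij})\le D_i(t)+(\tau_{ij}+1)m$, which gives (3).

If worker $j$ is waiting at time $u$ with $k$ iterations done, some edge $i\to j$ has $D_i(u-b_{ij})<(k-\tau_{ij})m$. Since $N_j(u)=km$, there is an $s$ with

$$N_j(u)\ge N_i(s)+A_i(s,u-b_{ij})+(\tau_{ij}-1)m.\tag{6}$$

This is (4). It extends to limits of idle times by continuity and compactness. ∎

**Lemma 2** (Covering). *Let $N$ be nondecreasing and $\rho$-Lipschitz, and let $0\le r\le\rho$ and $K\ge1$. Let $\mathcal M$ be a closed set. Suppose each $t\in\mathcal M$ with $t\ge K$ has some $u\in[1/K,K]$ with $N(t)-N(t-u)\le ru$. Then*

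$$\limsup_{T\to\infty} N(T)/T\le r+(\rho-r)\bar d,$$

*where $\bar d$ is the upper density of the complement of $\mathcal M$.*

*Proof.* Start at $T$. Move left to the nearest $t\in\mathcal M$, jump to $t-u$, and repeat until the position is below $K$. There are finitely many jumps, and they do not overlap. The average slope of $N$ on each jump is at most $r$. The remaining times lie in $[0,K]\cup\mathcal M^c$, where the slope is at most $\rho$. ∎

For the next two lemmas, let Assumption 2 hold. Put $\xi=\theta(r-a)$, so that $\mathbb Ee^\xi=1$. Strict convexity gives

$$\gamma:=\mathbb Ee^{\xi/2}<1,\qquad \mu:=\mathbb E\xi e^\xi>0.$$

Let $\Sigma_u$ be a random walk with increments distributed as $\xi$.

**Lemma 3** (Random walk estimates).

*(a) For $q\ge0$, we have $\mathbb P(\sup_u\Sigma_u\ge q)\le e^{-q}$ and $\mathbb P(\max_{u\le C(q+1)}\Sigma_u\ge q)\ge ce^{-q}$.*

*(b) Let $L=\log n$ and $\ell=\lfloor L/\mu\rfloor$. For each $K$ there is $c_K>0$ such that, for large $n$ and $|y|\le K\sqrt L$,*

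$$\mathbb P(\Sigma_\ell\ge L+y)\ge\frac{c_K\,e^{-y}}{n\sqrt L}.$$

*Proof.* The first bound is the maximal inequality for the martingale $e^{\Sigma_u}$. For the others, tilt each increment by $e^\xi$, so that the walk has drift $\mu$.

By Wald's identity and Markov's inequality, the tilted walk reaches $q$ within $C(q+1)$ steps with probability at least $1/2$. Its overshoot is bounded, so undoing the tilt proves (a).

For (b), the tilted $\Sigma_\ell$ has mean $L+O(1)$ and variance of order $L$. By the Berry–Esseen theorem, it lies in $[L+y,L+y+C_K]$ with probability at least $1/\sqrt L$, provided $C_K$ is large enough. Undoing the tilt multiplies this by at least $e^{-L-y-C_K}$. ∎

In Lemma 4 and in the proofs of Theorems 3 and 4, we condition on the offset and label slot boundaries by integers. This shifts times by less than one and affects only constants. Let $\mathcal F_t$ record the bandwidths up to time $t$. The lag $Z_j(t)$ is $\mathcal F_t$-measurable.

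**Lemma 4** (The lag at slot boundaries). *Let $r$ be admissible, $\vartheta\in[\theta/2,\theta]$, $B_{ij}=\lceil b_{ij}\rceil$ and $\beta=e^{-\theta(\rho-r)/2}<1$. For integers $t$, put*

$$z_j(t)=e^{\vartheta Z_j(t)},\qquad w_i(t)=\sum_{s=0}^{t-1}z_i(s)e^{\vartheta S_i(s,t)}.$$

*For every edge $i\to j$ and all integers $0\le s\le t$,*

$$Z_j(t+B_{ij})\ge Z_i(s)+S_i(s,t)-x_{ij}-C.\tag{7}$$

*For all integers $t>\max B_{ij}$,*

$$z_j(t+1)\le\beta z_j(t)+C\max_{i\to j}e^{-\vartheta x_{ij}}w_i(t-B_{ij}).\tag{8}$$

*Proof.* The functions $Z_j$ and $S_i$ are $C$-Lipschitz, so (7) follows from (3). If worker $j$ computes throughout $[t,t+1]$, the first term in (8) suffices. Otherwise apply (4) at an idle time $u\in[t,t+1]$. Replace $u-b_{ij}$ by $t-B_{ij}$, and replace $s$ by the nearest integer in $[0,t-B_{ij}-1]$. Each replacement moves a time by at most 3. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Let $\mathcal M_K$ be the closed set of times $t$ such that $S_i(t-b-u,t-b)\ge x+m$ for some $i$ and some $u\in[1/K,K]$. For such $t\ge K+b$, inequality (3) gives

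$$N(t)-N(t-b-u)\le r(u+b).$$

By the ergodic theorem, $\mathcal M_K$ has density $\mathbb P(0\in\mathcal M_K)$. As $K\to\infty$, this density increases to at least $\mathbb P(Q(r)>x+m)$. Lemma 2 gives the bound.

**Lower bound.** We may assume $x>m$. Take $\epsilon>0$ with $y=x-m-\epsilon\ge0$. Call a time $u$ *good* if $S_i(s,u-b)\le y$ for all $i$ and all $s\le u-b$. The good times form a closed set. Let $M(u)$ be $r$ times the measure of the good times in $[0,u]$.

We claim that, for all $i$ and $0\le s\le u-b$,

$$M(u)-M(s)\le rb+y+A_i(s,u-b).\tag{9}$$

If $[s+b,u]$ contains no good time, the left side is at most $rb$. Otherwise let $u'$ be the last good time there. Then the left side is at most

$$r(u'-s)=rb+S_i(s,u'-b)+A_i(s,u'-b),$$

which proves (9).

Note that $rb+y=(\tau-1)m-\epsilon$. By (6) and (9), every idle time $u>b$ has an earlier time $s$ with

$$(M-N)(u)\le(M-N)(s)-\epsilon.$$

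While the workers compute, $M-N$ does not increase. The running maximum of the continuous function $M-N$ is therefore constant after time $b$. The ergodic theorem now gives $g\ge r\,\mathbb P(Q(r)\le y)$. Let $\epsilon\to0$. ∎

### A.3 Proof of Theorem 2

Take $r=\rho$ in the definition of the lag, so that $Z$ is nondecreasing. Let $P_W(T)$ be the largest total weight (5), with $r=\rho$, of disjoint intervals in $[0,T)$, where each interval may use any link. Then

$$P_{(\tau+1)m}(T)\le Z(T)\le P_{(\tau-1)m}(T)+\rho b.\tag{10}$$

For the first inequality, sum (3) over the intervals. For the second, move back from $T$ to the last idle time, apply (4), and repeat from $s$. By (6), each step lowers $N$ by at least $m$. The process therefore ends, at a time whose lag is at most $\rho b$.

By Kingman's superadditive ergodic theorem, $P_W(T)/T$ converges almost surely to $\pi(W)=\lim\mathbb EP_W(T)/T$. It remains to show that $\Phi(W)/e\le\pi(W)\le\Phi(W)$.

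**Upper bound.** Lowering the rate in (5) from $\rho$ to $r$ reduces the weight of a packing by at most $(\rho-r)T$. Splitting the packing by link gives $\pi(W)\le\rho-r+\sum_i\mathcal L_i(r,W)$.

**Lower bound.** Fix $T$ and consider a relaxed problem. Each link selects disjoint intervals in $[0,T)$ by a randomized rule that sees only that link. Let $p_i$ be the expected fraction of time it covers. Maximize the total expected weight per unit time, subject only to $\sum_ip_i\le1$.

The attainable pairs of coverage and weight form a convex set, and the empty selection is strictly feasible. By Lagrangian duality, with multiplier $\rho-r$, the optimal value is

$$\Phi_T=\min_{0\le r\le\rho}\Big\{\rho-r+\sum_i\mathcal L_{i,T}(r,W)\Big\}.$$

Multipliers above $\rho$ are unnecessary because $\mathcal L_{i,T}(0,W)=0$. Each $\mathcal L_{i,T}$ is 1-Lipschitz in $r$, so $\Phi_T\to\Phi(W)$.

Take nearly optimal rules that use only positive weights. Apply them on consecutive blocks of length $T$, with an independent uniform shift for each link. Every fixed time is then covered by link $i$ with probability $p_i$.

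Independently activate link $i$ with probability $(1-e^{-p_i})/p_i$, ignoring links with $p_i=0$. Keep an interval of an active link unless its left endpoint lies in a selected interval of another active link. The kept intervals are disjoint. Given the bandwidth and the selection of link $i$, each of its intervals is kept with probability

$$\frac{1-e^{-p_i}}{p_i}\prod_{j\ne i}e^{-p_j}\ \ge\ e^{-\sum_jp_j}\ \ge\ e^{-1}.$$

Thus $\pi(W)\ge\Phi_T/e$. Let $T\to\infty$. ∎

### A.4 Proof of Theorem 3

Let $L=\log n$, $B=\lceil b\rceil$ and $\kappa=ne^{-\theta x}$. We show that, for large $n$, the transition occurs when $\kappa$ has order $1/\log L$. This is the same as $\theta x=L+\log\log L+O(1)$. We use Lemma 4 with $\vartheta=\theta$.

**Sufficiency.** Put $\omega=L^{-2}$. We first prove that

$$\kappa\le c/\log L\quad\Longrightarrow\quad g\ge r-\omega.\tag{11}$$

*Step 1: a linear potential.* We have $w_i(t+1)=(w_i(t)+z(t))X_i$, where $X_i=e^{\theta S_i(t,t+1)}$. The variable $X_i$ is independent of $\mathcal F_t$, bounded and nonconstant, with mean one.

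Let $w^*=\max_iw_i$. Let $C_0$ be the constant in (8) divided by $1-\beta$, and define, for $t>B$,

$$U_t=\sum_iw_i(t)+\frac{n\,z(t)}{1-\beta}+C_0\kappa\sum_{u=t-B}^{t-1}w^*(u).$$

The first term has conditional drift $nz(t)$. By (8), the second increases by at most $-nz(t)+C_0\kappa w^*(t-B)$. The third increases by $C_0\kappa(w^*(t)-w^*(t-B))$. Since $\kappa\le1$, we obtain

$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le U_t+C_0\kappa w^*(t),\qquad U_{t+1}\le C_1U_t.\tag{12}$$

*Step 2: a concave correction.* Fix a stopping time $t_0>B$. Divide $z,w_i,U$ by $U_{t_0}$, which preserves the relations above. Let $t_1$ be the first later time with $U_t\ge2$. Set

$$f(w)=w\log(1+w/\omega),\qquad H=\log(1+2C_1/\omega),\qquad V_t=U_t-\frac1{4H}\sum_if(w_i(t)).$$

Here $H$ has order $\log L$. For $t_0\le t\le t_1$ we have $w_i(t)\le2C_1$, so $\frac34U_t\le V_t\le U_t$.

The function $f$ is increasing, and $f''(w)\ge1/(w+\omega)$. Taylor's formula therefore gives, for $w=w_i(t)$,

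$$\mathbb E[f(w_i(t+1))\mid\mathcal F_t]\ \ge\ \mathbb E[f(wX_i)\mid\mathcal F_t]\ \ge\ f(w)+\frac{4c_1w^2}{w+\omega}$$

for a constant $c_1>0$. Choose $c$ in (11) so that $C_0\kappa\le c_1/H$. With (12), this yields

$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le\frac{c_1}{H}\Big(w^*-\frac{(w^*)^2}{w^*+\omega}\Big)\le\frac{c_1\omega}{H}.$$

*Step 3: doubling is slow.* Let $T=\lfloor H/(4c_1\omega)\rfloor$. Optional stopping gives

$$\tfrac32\,\mathbb P(t_1-t_0\le T\mid\mathcal F_{t_0})\le\tfrac54.$$

Restart the argument at $t_1$, and so on. Each epoch lasts longer than $T$ with conditional probability at least $1/6$, and it multiplies $U$ by at most $2C_1$. If some epoch never ends, $U$ stays bounded. Otherwise the law of large numbers applies. In both cases,

$$\limsup_{t\to\infty}\frac{\log U_t}{t}\le\frac{6\log(2C_1)}{T}\le\frac{C\omega}{H}.$$

Since $z(t)\le U_t$ and $H\to\infty$, we get $\limsup Z(t)/t\le\omega$ for large $n$. This proves (11).

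*Step 4: removing the loss $\omega$.* All constants above are uniform for rates near $r$. Let $\tau$ be the least integer with $\theta x\ge L+\log\log L+C_2$, and put $r'=r+\omega$. The slack at rate $r'$ is $x'=x-\omega b\ge x-1$. Also $x=O(L)$ and $\theta(r')=\theta-O(\omega)$. Hence

$$\theta(r')x'\ge\theta x-\theta-o(1).$$

For a large enough constant $C_2$, statement (11) applies at $r'$ and gives $g\ge r$.

**Necessity.** We prove that $\kappa\ge C/\log L$ implies $g<r$.

*Step 1: generations.* Let $J=\lfloor\sqrt L\rfloor$ and $\ell=\lfloor L/\mu\rfloor$. Fix an integer $D$ with $\sum_{j\ne0}\gamma^{D|j|}\le\frac12$. Define

$$t_k=k(DJ+\ell+B),\qquad\mathcal T_k=\{t_k,\ t_k+D,\ \dots,\ t_k+(J-1)D\}.$$

Choose two disjoint groups $G_0,G_1$ of $\lfloor n/2\rfloor$ links. For $t\in\mathcal T_0$, let $y(t)$ be a positive deterministic lower bound on $z(t)$. For $t\in\mathcal T_{k+1}$, set

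$$y(t)=c_0e^{-\theta x}\max_{i\in G_{k\bmod2}}\ \max_{s\in\mathcal T_k}\ y(s)\,e^{\theta S_i(s,t-B)}.$$

By (7), a suitable $c_0>0$ ensures that $y(t)\le z(t)$ throughout. Generation $k$ reads only slots of its own group in $[t_k,t_{k+2})$. Different generations therefore use independent randomness.

Let $R_k=\sum_{t\in\mathcal T_k}y(t)$. Condition on earlier generations and normalize so that $R_k=1$.

*Step 2: one link.* For a link in the current group, define

$$F=\max_{s\in\mathcal T_k}y(s)e^{\theta S(s,\,t_k+DJ)},\qquad M=\theta S(t_k+DJ,\,t_{k+1}-B),$$

$$H_t=e^{\theta S(t_{k+1}-B,\,t-B)}\qquad(t\in\mathcal T_{k+1}).$$

The three objects $F$, $M$ and $(H_t)_t$ are independent. The variable $M$ has the law of $\Sigma_\ell$. Bounded increments give $|\log F|,|\log H_t|\le C\sqrt L$.

Nonnegative numbers $v_s$ satisfy $\max_sv_s\ge\sum_sv_s-\sum_{s\ne s'}\sqrt{v_sv_{s'}}$. Using $\sqrt{y(s)y(s')}\le(y(s)+y(s'))/2$, we get

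$$\mathbb EF\ge1-\sum_{s\ne s'}\sqrt{y(s)y(s')}\,\gamma^{|s-s'|}\ge\tfrac12.$$

Let $E_t$ be the event that $H_t>H_{t'}$ for every other $t'\in\mathcal T_{k+1}$. These events are disjoint. Since $\mathbb E\sqrt{H_tH_{t'}}=\gamma^{|t-t'|}$,

$$\mathbb E[H_t;E_t]\ge1-\sum_{t'\ne t}\mathbb E\sqrt{H_tH_{t'}}\ge\tfrac12.$$

Apply Lemma 3(b) conditionally on $F$ and $(H_t)_t$. For $1\le u\le J$,

$$\mathbb P\Big(E_t,\ \frac{\sqrt L}{n}Fe^MH_t\ge u\Big)\ge\frac{c}{nu}\,\mathbb EF\ \mathbb E[H_t;E_t]\ge\frac{c}{4nu}.\tag{13}$$

*Step 3: all links.* Use a Poisson number of independent links, with mean $n/4$. They fit inside the current group except with probability $e^{-cn}$.

Let $\zeta_t$ be the largest value of $\sqrt L\,Fe^MH_t/n$ among those links for which $E_t$ occurs, or zero if there are none. By Poisson splitting, the variables $\zeta_t$ are independent. By (13),

$$\mathbb P(\zeta_t\ge u)\ge c/u\qquad(1\le u\le J).$$

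Thus $\min\{\zeta_t,\sqrt J\}$ has mean at least $c\log J$. By the Chernoff bound, $\sum_t\zeta_t\ge cJ\log J$ except with probability $e^{-c\sqrt J}$. On this event,

$$R_{k+1}\ge c_0e^{-\theta x}\frac n{\sqrt L}\sum_t\zeta_t\ge c\kappa\log L.$$

On every outcome, bounded increments give $R_{k+1}\ge\kappa e^{-CL}$.

*Step 4: growth of the lag.* Given the past, $\log(R_{k+1}/R_k)$ stochastically dominates a fixed two-valued variable with mean at least

$$\log(c\kappa\log L)-CL\,e^{-cL^{1/4}}.$$

This mean is positive when $\kappa\ge C/\log L$ and $n$ is large. Then $\log R_k$ grows at least linearly in $k$, almost surely. Since $y\le z$ and $Z$ is Lipschitz, $\liminf Z(t)/t>0$. Hence $g<r$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Use Lemma 4 with $\vartheta=(1-\eta)\theta$. Convexity gives $\mathbb Ee^{(1-\eta)\xi}\le1-2\eta(1-\gamma)$. Since $z_i(s)$ is independent of $S_i(s,t)$, summing a geometric series gives

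$$\mathbb Ew_i(t)\le\frac C\eta\max_{s<t}\mathbb Ez_i(s).$$

Bounding the maximum in (8) by a sum, we obtain

$$\mathbb Ez_j(t+1)\le\beta\,\mathbb Ez_j(t)+\frac C\eta\sum_iK_{ij}(\vartheta)\max_{s\le t}\mathbb Ez_i(s).$$

Let $v>0$ be a left Perron vector of $K(\vartheta)$, scaled so that $\mathbb Ez_j(t)\le v_j$ for $t\le\max B_{ij}+1$. If $\beta+C\Lambda(\vartheta)/\eta\le1$, induction gives $\mathbb Ez_j(t)\le v_j$ for all $t$. By Markov's inequality and the Borel–Cantelli lemma, $Z_j(t)\le(2/\vartheta)\log t$ for all large integers $t$. So $g\ge r$.

**Part (b).** We construct a path along which the lag grows. Let $K=K((1+\eta)\theta)$, with spectral radius $\Lambda\ge1$ and right Perron vector $v>0$. The numbers

$$p_{ij}=\frac{K_{ij}v_j}{\Lambda v_i}$$

form a stochastic matrix. Since $\sum_{k\ge0}\frac1{(k+1)(k+2)}=1$, each $i$ has an integer $k=k_i\ge0$ such that the set

$$\mathcal N_i=\{j:\ e^{-k-1}<p_{ij}\le e^{-k}\}$$

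has mass at least $(k+2)^{-2}$. In particular, $|\mathcal N_i|\ge e^k/(k+2)^2$. Put $q=\max\{0,k-3\log(k+2)\}$.

*One move.* Suppose the path is at worker $i$ at an integer stopping time $t$. Watch each link $j\in\mathcal N_i$ for $\lceil C(k+1)\rceil$ slots, starting at time $t+B_{ij}$. Its gain at time $t'$ is $\theta S_j(t+B_{ij},t')$.

Move to the first link whose gain reaches $q$, at the time it does so. If none does, move to the link whose watch ends last, at the end of that watch. In both cases the new time is a stopping time.

If $q=0$, some link always succeeds. Otherwise, by Lemma 3(a), all links fail with probability at most

$$\exp(-c|\mathcal N_i|e^{-q})\le e^{-c(k+2)}.$$

On failure the gain is at least $-C(k+1)$. The realized gain $\Gamma$ therefore satisfies

$$\mathbb E[\Gamma\mid\mathcal F_t]\ \ge\ k-3\log(k+2)-C\ \ge\ \frac{k+1}{1+\eta}-3\log\frac1\eta-C'.\tag{14}$$

*The potential.* Let $Y_i(t)=\max_s\{Z_i(s)+S_i(s,t)\}$, over integers $0\le s\le t$. At the current position of the path, define

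$$\Psi=\theta Y_i(t)+\frac{\log v_i}{1+\eta}.$$

By (7), a move from $i$ to $j$ increases $\theta Y$ by at least $\Gamma-\theta x_{ij}-C$. Also,

$$k+1>\log\frac1{p_{ij}}=(1+\eta)\theta x_{ij}+\log\Lambda+\log v_i-\log v_j.$$

So the move increases $\Psi$ by at least

$$\Gamma-\frac{k+1}{1+\eta}+\tfrac23\log\Lambda-C.$$

By (14), this has conditional mean at least 1 when $\Lambda\ge C\eta^{-5}$ with $C$ large.

For a fixed graph, gains and durations of moves are bounded. The martingale law of large numbers shows that $\Psi$ grows at least linearly in the number of moves. Since $Y_i(t)\le rt+C$, the times of the moves tend to infinity, with bounded gaps. By (7) and strong connectivity, $Z_j(t)\ge Y_i(t)-C_{\rm graph}$ for all $i,j,t$. Hence $\liminf Z_j(t)/t>0$ for every $j$, and $g<r$.

**Common staleness and latency.** Here $\Lambda(\vartheta)=\lambda e^{-\vartheta x}$. Take $\eta=1/(2+\log\lambda)$. Part (a) applies when $\theta x\ge\log\lambda+\log(1/\eta)+C$. Part (b) applies when $\theta x\le\log\lambda-5\log(1/\eta)-C$. ∎

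### A.6 Proof of Theorem 5

Let $r_*=1/(\alpha\vartheta)$, or $r_*=0$ if $\mathbb P(a=0)\ge e^{-1/\alpha}$. For $\operatorname{ess\,inf}a<r<\mathbb Ea$, Lemma 3(a) and independence give

$$\frac{Q(r)}{r\log n}\longrightarrow\frac1{r\theta(r)}\quad\text{in probability}.\tag{15}$$

By (2), $r\theta(r)=-\log\mathbb Ee^{-\theta(r)a}$. This is strictly decreasing in $r$ and is less than $-\log\mathbb P(a=0)$. When $r_*>0$, it equals $1/\alpha$ at $r_*$. So the limit in (15) is below $\alpha$ for $r<r_*$ and above $\alpha$ for $r>r_*$. For $r\le\operatorname{ess\,inf}a$, we have $Q(r)=0$.

**Part (a).** Here $\rho=\delta V_g/h<r_*$. Theorem 1 at $r=\rho$ gives

$$g/\rho\ \ge\ \mathbb P\big(Q(\rho)<\rho((\tau-1)h-b)\big)\longrightarrow1.$$

**Part (b).** We may assume $\delta^*<1$. Fix $r$ with $r_*<r<\min\{\mathbb Ea,V_g/h\}$. Let $N$ grow at rate $\delta_kV_g/h$ during iteration $k$ and stay constant during idle time. Fix $\eta\in(0,1)$, and put

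$$H=(\tau+2)h,\qquad\sigma=(1+\eta)H-b.$$

For large $n$, $\sigma$ is positive. Let $\mathcal M_K$ be the closed set of times $t$ satisfying both of the following conditions:

1. The idle time in $[t,t+(1+\eta)H]$ is at most $\eta H$.
2. $A_i(t-u,t+\sigma)\le ru$ for some $i$ and some $u\in[1/K,K]$.

Take $t\in\mathcal M_K$ with $t\ge K$, and let $k$ be the last iteration started before $t$. By condition 1, iteration $k+\tau+1$ starts by time $t+(1+\eta)H$. So every link has sent its first $k$ messages by time $t+\sigma$.

All messages contributing to $N(t)-N(t-u)$ have index at most $k$ and are released after $t-u$. Therefore

$$N(t)-N(t-u)\le A_i(t-u,t+\sigma)\le ru.$$

By Markov's inequality, condition 1 fails on a set of upper density at most $2\epsilon_n/\eta$.

Condition 2 says that $S_i(t-u,t+\sigma)\ge r\sigma$. A deficit above $r\sigma$ requires an interval longer than $\sigma$. Hence, as $K\to\infty$, the density on which condition 2 fails decreases to at most $\mathbb P(Q(r)\le r\sigma)$. Lemma 2 now gives

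$$g\le r+\frac{V_g}{h}\Big(\mathbb P\big(Q(r)\le r\sigma\big)+\frac{2\epsilon_n}{\eta}\Big).$$

Choose $\eta$ so small that $(1+\eta)\alpha<1/(r\theta(r))$. Then (15) gives $g\le r+o(1)$. Finally, $\bar\delta\le gh/((1-\epsilon_n)V_g)$. Letting $r\downarrow r_*$ completes the proof. ∎
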